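# Asymptotic behavior of the Support Vector Machine for the spiked population model without moment conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limiting angle between the Support Vector Machine (SVM) direction and the class mean in the spiked population model, when the dimension $N$ and the sample size $M$ diverge with $M/N\to\alpha$. The noise need not have any moments. We require only that the normalized sum of its coordinates has a symmetric limit law, which covers finite variance, stable tails of any index, sparse gross errors, and their superpositions. The soft-margin limit is determined by nonlinear equations for two random functions, coupled to finitely many scalars. For a Gaussian limit law they reduce to the replica equations of Huang (2017). We also obtain the hard-margin limit for a nondegenerate background noise with arbitrarily heavy contamination. Finally, we show that the recommendation of a small tuning parameter is reversed by heavy tails: as the parameter tends to zero, the angle tends to $90^\circ$ if and only if the limit law has infinite variance. For stable tails we find the exact rate.

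**Keywords:** Asymptotic behavior, Heavy tails, Spiked population model, Support Vector Machine

## 1. Introduction

The Support Vector Machine (Vapnik, 1995) is a standard classifier for high dimensional data. A natural measure of its quality is the angle $\theta$ between its normal vector and the direction joining the class means. A toy example shows how strongly this angle can depend on the noise. Take $M=N$ large, class means $\pm\boldsymbol\mu$ with $\|\boldsymbol\mu\|=1$, and let the tuning parameter $\tau$ decrease to zero. With standard normal noise, $\theta$ approaches $45^\circ$. With suitably scaled Cauchy noise, we will see that $\cos\theta$ is of order $\tau^{1/4}$, and the classifier degenerates to random guessing.

Huang (2017) used the replica method to predict the limit of $\cos\theta$ for the hard-margin and soft-margin SVM in a spiked model whose noise has three moments. For Gaussian mixtures, formulas of this kind have since been proved by Mignacco et al. (2020), Kammoun and Alouini (2021), Loureiro et al. (2021) and Deng et al. (2022). Universality theorems transfer Gaussian formulas to other light-tailed data (Montanari and Saeed, 2022; Dandi et al., 2023), including the maximum margin classifier with sub-Gaussian features (Montanari et al., 2023). Mai and Liao (2024) treat smooth losses under four moments and show that non-Gaussian factors aligned with the signal change the answer; see also Yaakoubi et al. (2026).

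These theorems do not cover noise in which a single coordinate carries a fixed share of the length of an observation. For heavy tails, Adomaityte et al. (2023) gave a replica analysis of Gaussian clouds multiplied by one random scale per observation. The work closest to ours is that of Takanami et al. (2026), who study linear regression with independent stable entries. They predict, again by the non-rigorous replica method, that the order parameter is the law of a random function. We know of no earlier rigorous limit for the SVM with such noise.

In the present work we prove such a limit for the whole symmetric infinitely divisible class, in which Gaussian and jump components may be present together. We obtain the angle, the distribution of the coefficients and the test error. As an application, we determine the behavior for small $\tau$, the regime that Huang (2017) found to be best under light tails.

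The proof draws on several known ideas:

- Poisson trees describe the spectra of heavy-tailed matrices in Bordenave et al. (2011) and Jung (2018). The use of finite clusters of large entries is modeled on self-adjointness arguments in that literature.
- Local convergence and the two-copy test of uniqueness come from Aldous and Steele (2004) and Aldous and Bandyopadhyay (2005).
- We use Gordon's inequality in the form of Thrampoulidis et al. (2015), and Lindeberg replacement with leave-one-out bounds in the spirit of Chatterjee (2006) and Han and Shen (2023).
- The hard-margin proof uses the small-ball method of Mendelson (2015) and Banach–Saks averaging.

Section 2 gives the model and the main results. Section 3 works out their consequences, and Section 4 concludes. The proofs are in the supplementary material that follows.

## 2. Method

We observe independent copies $(\mathbf x_i,y_i)$, $i=1,\dots,M$, of $(\mathbf x,y)\in\mathbb R^N\times\{\pm1\}$, with arbitrary class probabilities. Throughout, $M/N\to\alpha\in(0,\infty)$, and $d_W$ is the quadratic Wasserstein distance.

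**Assumption 1.** *For fixed $K$, $\mu>0$ and $\lambda_k\ge0$, and orthonormal vectors $\mathbf v_1,\dots,\mathbf v_K$,*
$$\mathbf x=y\mu\mathbf v_1+\sum_{k=1}^K\sqrt{\lambda_k}\,z_k\mathbf v_k+\boldsymbol\epsilon. \tag{1}$$
*The variables $y$, $z_k\sim N(0,1)$ and $\epsilon_j$ are independent. The $\epsilon_j$ have a common law, which may depend on $N$. Moreover:*

1. *$N^{-1/2}\sum_{j\le N}\epsilon_j$ converges in distribution to a symmetric random variable $S$.*
2. *The empirical law of the vectors $u_j=\sqrt N(v_{1j},\dots,v_{Kj})$ converges in $d_W$ to the law of a random vector $U$.*

Note that $E\,UU^T=I_K$. The variable $S$ is infinitely divisible, so
$$Ee^{itS}=e^{-\Psi(t)},\qquad \Psi(t)=\frac{\sigma^2t^2}{2}+\int(1-\cos tx)\,\nu(dx), \tag{2}$$
for some $\sigma\ge0$ and a symmetric Lévy measure $\nu$. Write $\bar\nu(t)=\nu\{|x|>t\}$. Three examples are the following.

- **Finite variance.** A fixed centered law of variance $\sigma^2$ gives $\nu=0$.
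- **Stable tails.** Let $\epsilon_j=N^{1/2-1/\beta}\epsilon_j'$, where $\epsilon_j'$ is symmetric, $P(|\epsilon_j'|>t)\sim ct^{-\beta}$ and $0<\beta<2$. Then $\sigma=0$ and $\bar\nu(t)=ct^{-\beta}$. The prefactor only sets the scale of the noise relative to the signal.
- **Gross errors.** Add to each finite variance coordinate, with probability $d/N$, an error $\sqrt N\zeta$ with $\zeta$ symmetric and nonzero. Then $\nu$ is $d$ times the law of $\zeta$.

Let $Z$ be the matrix with rows $y_i\mathbf x_i^T/\sqrt N$. The hard-margin SVM solves
$$\min_w\ \tfrac12\|w\|^2\quad\text{subject to}\quad (Zw)_i\ge1,\quad i=1,\dots,M. \tag{3}$$
The soft-margin SVM is the minimizer $\hat w$ of
$$H(w)=\tfrac12\|w\|^2+\tau\sum_{i=1}^M\big(1-(Zw)_i\big)_+ . \tag{4}$$
Let $\theta$ be the angle between the solution and $\mathbf v_1$, and let $\pi(w)$ be the empirical law of the pairs $(u_j,w_j)$.

We state the limiting equations with a cutoff $\eta\in(0,1)$, chosen so that $\nu$ has no atom at $\eta$ or $1/\eta$. Let $\nu_\eta$ be the restriction of $\nu$ to $\{\eta<|x|\le1/\eta\}$. The unknowns are:

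- the law of a random nondecreasing $1$-Lipschitz function $W$;
- the law of a random nonincreasing $\eta^{-1}$-Lipschitz function $F:\mathbb R\to[0,\tau]$;
- vectors $m,r\in\mathbb R^K$ and numbers $p,q\ge0$, $\chi\in[0,\sigma^2]$, $\psi\in[0,\alpha\sigma^2/\eta]$.

With $[x]_a^b$ denoting the projection of $x$ onto $[a,b]$, the equations are
$$(1+\psi)W(t)=t+r\cdot U+\sigma pG+\sum_k\xi_kF_k\big(\xi_kW(t)\big), \tag{5}$$
$$F(t)=\left[\frac{1-t-m\cdot s-\sigma qG'-\sum_k\xi_k'W_k\big(\xi_k'F(t)\big)}{\chi+\eta}\right]_0^\tau, \tag{6}$$
$$\begin{aligned}m&=E[UW(0)],& q^2&=E\,W(0)^2,& \chi p&=\sigma E[GW(0)],\\ r&=\alpha E[sF(0)],& p^2&=\alpha E\,F(0)^2,& \psi q&=-\alpha\sigma E[G'F(0)].\end{aligned} \tag{7}$$
Here $G,G'\sim N(0,1)$ and $s\sim N(\mu e_1,\operatorname{diag}(\lambda_k))$. The sets $\{\xi_k\}$ and $\{\xi'_k\}$ are Poisson processes with intensities $\alpha\nu_\eta$ and $\nu_\eta$, and the $W_k$, $F_k$ have the unknown laws. All these objects and $U$ are independent.

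The right sides of (5) and (6) are continuous and nonincreasing in $W(t)$ and $F(t)$, respectively, so they define $W$ and $F$ uniquely. We require these functions to have the same laws as $W_k$ and $F_k$. The effect of the cutoff is measured by
$$\omega(\eta)=\eta+\Big(\int_{|x|\le\eta}x^2\,\nu(dx)\Big)^{1/2}+\bar\nu(1/\eta),$$
which tends to zero with $\eta$ for every Lévy measure.

**Proposition 1 (soft margin).** *Let Assumption 1 hold and fix $\tau>0$.*

*(a) Equations (5)–(7) have a solution. The law $\pi_{\tau,\eta}$ of $(U,W(0))$ and the number $h_\eta=\alpha EF(0)-\eta p^2/2-q^2/2$ are the same for all solutions.*

*(b) There are a law $\pi_\tau$ and a number $h(\tau)$ such that, for small $\eta$ and a constant $C$ independent of $\eta$,*
$$d_W(\pi_{\tau,\eta},\pi_\tau)^2+|h_\eta-h(\tau)|\le C\omega(\eta).$$

*(c) Let $(U,W_\tau)\sim\pi_\tau$, $m(\tau)=E[UW_\tau]$ and $q(\tau)^2=EW_\tau^2$. Then $q(\tau)>0$ and, in probability,*
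$$d_W(\pi(\hat w),\pi_\tau)\to0,\qquad \frac{\min H}{N}\to h(\tau),\qquad \cos\theta\to\rho(\tau):=\frac{m_1(\tau)}{q(\tau)}.$$

*(d) For a new observation, the conditional law of $y\mathbf x^T\hat w/\sqrt N$ given the training data converges weakly, in probability, to the law of $m(\tau)\cdot s+S'$. Here $S'$ is independent of $s$ and $Ee^{itS'}=\exp\{-E\Psi(tW_\tau)\}$. If this law has no atom at zero, the test error converges to $P(m(\tau)\cdot s+S'<0)$.*

The hard margin is sensitive to individual observations, since one zero observation makes (3) infeasible. We therefore add a nondegeneracy condition.

**Assumption 2.** *There is $\kappa>0$ such that $\sup_xP(|\epsilon_1-x|\le\kappa)\le1-\kappa$ for all $N$.*

This holds whenever $\epsilon_1$ is the sum of a variable with a fixed nondegenerate law and an arbitrary independent variable. It places no restriction on $\nu$. The function $h(\tau)$ is nondecreasing, and we write $h_\infty\in(0,\infty]$ for its limit as $\tau\to\infty$.

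**Proposition 2 (hard margin).** *Let Assumptions 1 and 2 hold.*

*(a) Suppose $h_\infty<\infty$, as is the case for all sufficiently small $\alpha$. Then (3) is feasible with probability tending to one, and $\pi_\tau$ converges in $d_W$ to a law $\pi_\infty$ as $\tau\to\infty$. The solution $w^{\rm h}$ of (3) satisfies, in probability,*
$$d_W(\pi(w^{\rm h}),\pi_\infty)\to0,\qquad \frac{\|w^{\rm h}\|^2}{2N}\to h_\infty,\qquad \cos\theta\to\lim_{\tau\to\infty}\rho(\tau).$$

*(b) If $h_\infty=\infty$, the margin $\max_{\|w\|\le1}\min_iy_i\mathbf x_i^Tw$ tends to zero in probability.*

## 3. Analytical Results

### 3.1 Gaussian limit law

Let $\nu=0$ and $\sigma>0$. The Poisson sums vanish, and $W(0)=(r\cdot U+\sigma pG)/(1+\psi)$. For small $\eta$ we have $q>0$, hence $p>0$. Therefore $m=r/(1+\psi)$ and $\chi=\sigma^2/(1+\psi)$.

Put $P_0=P(0<F(0)<\tau)$. Gaussian integration by parts gives
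$$\psi=\frac{\alpha\sigma^2P_0}{\chi+\eta},\qquad r_k=\alpha\mu 1_{\{k=1\}}EF(0)-\frac{\alpha\lambda_km_kP_0}{\chi+\eta}.$$
Thus $m_k=0$ for $k\ge2$. Since $q\to q(\tau)>0$ while $r$ and $p$ are bounded, $\psi$ stays bounded as $\eta\to0$, and we may pass to a subsequential limit. Set
$$\varsigma^2=\sigma^2q^2+\lambda_1m_1^2,\qquad Y=\Big[\frac{1-\mu m_1}{\varsigma}-G\Big]_0^{\chi\tau/\varsigma}.$$
Then $P_0=P(0<Y<\chi\tau/\varsigma)$ and
$$\sigma^2(q^2-m_1^2)=\alpha\varsigma^2EY^2,\qquad \chi=\sigma^2(1-\alpha P_0),\qquad m_1(\sigma^2+\alpha\lambda_1P_0)=\alpha\mu\varsigma EY.$$
These are equations (7)–(9) of Huang (2017). The quantities called $\lambda_1,\tau,q_0,q$ there are our $\lambda_1/\sigma^2,\ 2\tau,\ q^2,\ \chi/(2\sigma^2)$. The term $\lambda_1\rho$ in the definitions of $z_c$ and $\hat\tau$ there should be read as $\lambda_1\rho^2$.

### 3.2 Small tuning parameter

Let $V=\sigma^2+\int x^2\nu(dx)\in[0,\infty]$ be the variance of $S$.

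**Proposition 3.** *Under Assumption 1, the following hold as $\tau\to0$.*

*(a) We have $m(\tau)/\tau\to\alpha\mu e_1$ and*
$$\rho(\tau)\to\sqrt{\frac{\alpha\mu^2}{\alpha\mu^2+V}}, \tag{8}$$
*where the limit is zero if $V=\infty$.*

*(b) If $\bar\nu(t)=ct^{-\beta}$ with $c>0$ and $0<\beta<2$, then for every $\sigma\ge0$,*
$$\rho(\tau)\sim\mu\sqrt{\frac{\alpha(4-\beta^2)}{4\beta c}}\;\tau^{(2-\beta)/4}. \tag{9}$$
*The limiting test error is below $1/2$ for small $\tau$ and tends to $1/2$.*

For $\nu=0$, (8) is formula (14) of Huang (2017). For $V=\infty$, $\rho(\tau)$ is positive for small $\tau$ but tends to zero. A good tuning parameter must then stay away from zero.

### 3.3 Role of the model assumptions

For symmetric noise, the first condition in Assumption 1 holds along a subsequence whenever the normalized sums are tight. The second holds along a subsequence whenever the $|u_j|^2$ are uniformly integrable. Proposition 1 therefore describes all subsequential limits in that setting.

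The second condition excludes signals concentrated on a few coordinates, which are the subject of Mai and Liao (2024). Assumption 2 excludes purely stable noise, for which we prove only the soft-margin result.

## 4. Conclusion

In the spiked population model, the limiting SVM depends on the noise only through the pair $(\sigma,\nu)$. The Gaussian part contributes scalar order parameters, and the jump part contributes random functions. The known formulas are the case $\nu=0$, and the tuning rule they suggest fails when $V=\infty$.

Two questions remain open. One is the hard-margin limit for purely stable noise. The other is whether (5)–(7) can be solved uniquely at $\eta=0$ itself; we remove the cutoff by a limit with an error bound.

## Supplementary Material: Proofs

### A.1 Preliminaries

We condition on the labels throughout, and write "w.h.p." for "with probability tending to one". We have
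$$Z_{ij}=R_{ij}+\xi_{ij},\qquad R_{ij}=\frac{s_i\cdot u_j}{N},\qquad \xi_{ij}=\frac{y_i\epsilon_{ij}}{\sqrt N},$$
where the $s_i$ are independent copies of $s$, independent of the $\xi_{ij}$. Orthonormality gives $|\sum_ju_jw_j|\le\sqrt N\|w\|$.

All fixed truncation levels are chosen outside the atoms of $\nu$. We use the convergence criterion for triangular arrays (Kallenberg, 2002, Chapter 15). Since $S$ is symmetric, it gives the following for either value of $y_i$. The measure $NP(\xi_{ij}\in\cdot)$ converges weakly to $\nu$ on $\{|x|>L\}$, and
$$NE[\xi_{ij};|\xi_{ij}|\le L]\to0,\qquad NE[\xi_{ij}^2;|\xi_{ij}|\le L]\to\sigma^2+\int_{|x|\le L}x^2\nu(dx). \tag{10}$$
An *entry above $L$* means an entry with $|\xi_{ij}|>L$. Let $Z^L$ be $Z$ with these $\xi_{ij}$ set to zero.

Call a matrix *light* if its entries are independent, with means $o(1/N)$ and second and fourth moments $O(1/N)$, uniformly. Define
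$$\|X\|_*=\sup\{a^TXw:\|a\|_\infty\le1,\ \|w\|\le1\}.$$
Then $\|Xw\|_1\le\|X\|_*\|w\|$ and $\|X^Ta\|\le\|X\|_*\|a\|_\infty$. Also $\|R\|_*\le N^{-1/2}\sum_i|s_i|$.

**Lemma 1.** *If $X$ is light and $EX_{ij}^2\le(v+o(1))/N$, then $E\|X\|_*\le(C\sqrt v+o(1))\sqrt N$ with $C=C(\alpha)$, and $\operatorname{Var}\|X\|_*=o(N)$.*

*Proof.* Since $\|EX\|_*=o(\sqrt N)$, we may center $X$ for the first claim. Symmetrization and contraction over the rows $X_i$, with independent signs, give
$$E\sup_{\|w\|\le1}\sum_i|X_iw|\le\sup_{\|w\|\le1}\sum_iE|X_iw|+4E\Big\|\sum_i\pm X_i\Big\|\le(C\sqrt v+o(1))\sqrt N.$$
Let $X'$ be an independent copy of $X$. The one-sided Efron–Stein inequality, evaluated at a maximizing pair $(a,w)$, bounds the variance by $E\max_j\sum_i(X_{ij}-X'_{ij})^2$. Each of these sums has bounded second moment, so the bound is $O(\sqrt N)$. ∎

For $\eta\ge0$ let $\ell_\eta(x)=\max_{0\le a\le\tau}\{a(1-x)-\eta a^2/2\}$. This function is $\tau$-Lipschitz and lies within $\eta\tau^2/2$ of $\ell_0(x)=\tau(1-x)_+$. For a matrix $A$ and $a\in[0,\tau]^M$ put
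$$H_A(w)=\tfrac12\|w\|^2+\sum_i\ell_\eta((Aw)_i),\qquad D_A(a)=\sum_ia_i-\tfrac\eta2\|a\|^2-\tfrac12\|A^Ta\|^2.$$
Convex duality gives $\min H_A=\max D_A$. The optimizers satisfy $\hat w=A^T\hat a$ and $\|\hat w\|^2\le2\tau M$, and
$$H_A(w)\ge\min H_A+\tfrac12\|w-\hat w\|^2,\qquad H_A(w)\ge D_A(a)+\tfrac12\|w-A^Ta\|^2. \tag{11}$$

**Lemma 2.** *Let $A=R+X$, with $X$ light and independent of $R$. Then*
$$\lim_{T\to\infty}\limsup_N\frac1NE\sum_j\hat w_j^21_{\{|\hat w_j|>T\}}=0.$$
*The same holds uniformly for deterministic submatrices of $A$.*

*Proof.* Let $a^{(j)}$ be a dual optimizer for $A$ with column $j$ deleted. Deleting a column cannot decrease the minimum, so $\min H_A\le D_A(a^{(j)})+\frac12(A^Ta^{(j)})_j^2$. By (11),
$$|\hat w_j|\le2|(A^Ta^{(j)})_j|\le\frac{2\tau|u_j|}{N}\sum_i|s_i|+2\Big|\sum_iX_{ij}a_i^{(j)}\Big|.$$
The vector $a^{(j)}$ is bounded and independent of column $j$ of $X$, so the last term has bounded fourth moment. The $|u_j|^2$ are uniformly integrable by Assumption 1. ∎

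### A.2 Removing the largest and smallest jumps

Fix $L_0$ with $\alpha\bar\nu(L_0)^2<1$, and join row $i$ to column $j$ when $|\xi_{ij}|>L_0$. For $L>L_0$, let $I$ and $J$ be the sets of rows and columns whose connected component contains an entry above $L$.

Every such vertex starts a self-avoiding path whose last edge is above $L$. The expected number of these paths is bounded by a geometric series, because $MN\,P(|\xi_{11}|>L_0)^2\to\alpha\bar\nu(L_0)^2<1$. Hence
$$P(i\in I)+P(j\in J)\le C\bar\nu(L)+o(1). \tag{12}$$

Let $\mathcal G$ be generated by the positions and values of the entries above $L_0$, the $\xi_{ij}$ in $I^c\times J^c$, and the $s_i$ with $i\notin I$. Given $\mathcal G$, the $\xi_{ij}$ in $I\times J^c$ and $I^c\times J$ are independent and are conditioned only on $|\xi_{ij}|\le L_0$. The $s_i$ with $i\in I$ keep their law. So, for $\mathcal G$-measurable $w$ supported on $J^c$ and $a$ supported on $I^c$,
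$$\begin{aligned}E[(Zw)_i^2\mid\mathcal G]&\le C\|w\|^2/N &&(i\in I),\\ E[(Z^Ta)_j^2\mid\mathcal G]&\le C\Big(1+\frac{|u_j|^2}{N}\sum_{i\notin I}|s_i|^2\Big)\frac{\|a\|^2}{N}&&(j\in J).\end{aligned} \tag{13}$$
The constants in (12) and (13) do not depend on $L$ or $\tau$. This is why no tail condition is needed.

By (10), we can choose $\eta_N\to0$ so slowly that $X_{ij}=\xi_{ij}1_{\{|\xi_{ij}|\le\eta_N\}}$ satisfies
$$NEX_{ij}\to0,\qquad NEX_{ij}^2\to\sigma^2,\qquad NE|X_{ij}|^3\to0. \tag{14}$$
Put $B_{ij}=\xi_{ij}1_{\{\eta<|\xi_{ij}|\le1/\eta\}}$. Let $H_\eta$ be the objective with matrix $R+B+X$ and loss $\ell_\eta$, and let $\hat w_\eta$ be its minimizer.

**Lemma 3.** *For $\eta<1/L_0$,*
$$\limsup_N\frac1NE\big[\|\hat w-\hat w_\eta\|^2+|\min H-\min H_\eta|\big]\le C\omega(\eta).$$

*Proof.* Take $L=1/\eta$. Let $(w^\circ,a^\circ)$ be primal and dual optimizers of the hinge problem for the block $I^c\times J^c$, extended by zeros. The numbers $H_A(w^\circ)$ and $D_A(a^\circ)$ are the same for $A=Z$ and $A=Z^L$. Their difference is
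$$\tau\sum_{i\in I}\big(1-(Zw^\circ)_i\big)_++\frac12\sum_{j\in J}(Z^Ta^\circ)_j^2.$$
By (12), (13) and the independence of $J$ from the $s_i$, this has expectation at most $(C\bar\nu(L)+o(1))N$. By (11), it bounds the difference of the two minima. It also bounds half the squared distance from either minimizer to $w^\circ$.

Next, $X''=Z^L-(R+B+X)$ is light, with $v=\int_{|x|\le\eta}x^2\nu(dx)$. On the ball $\|w\|^2\le2\tau M$, the hinge objective for $Z^L$ differs from $H_\eta$ by at most
$$\Delta=\tau\sqrt{2\tau M}\,\|X''\|_*+M\eta\tau^2/2.$$
The minima differ by at most $\Delta$, and the minimizers have squared distance at most $4\Delta$. Apply Lemma 1. ∎

### A.3 The equations on a Poisson tree

In this and the next subsection, $\eta>0$ is fixed.

**Lemma 4.** *Equations (5)–(7) have a solution.*

*Proof.* The admissible functions $F$ form a compact metric space under locally uniform convergence. Consider tuples consisting of a law on this space and of $(r,p,\chi,\psi)$, with $|r|\le\alpha\tau E|s|$, $0\le p\le\sqrt\alpha\,\tau$, and $\chi,\psi$ in their stated ranges. These tuples form a compact convex set.

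Given a tuple, compute $W$ from (5), then $m,q$ from (7), then a new $F$ from (6), and new $r,p$ from (7). Take as new $\chi,\psi$ all values in their ranges that satisfy the last column of (7) with the old $p$ and the computed $q$. These values form nonempty closed intervals, because monotonicity and the Lipschitz bounds give
$$0\le E[GW(0)]\le\sigma p,\qquad 0\le-E[G'F(0)]\le\sigma q/\eta.$$
The solutions of (5) and (6) depend continuously on their inputs, and $|W(0)|\le|r\cdot U|+\sigma p|G|+\tau\sum_k|\xi_k|$. Skorokhod representation and dominated convergence therefore show that this set-valued map has a closed graph. The Kakutani–Fan–Glicksberg theorem gives a fixed point. ∎

Fix any solution. Let $g\in\mathbb R^N$ and $g'\in\mathbb R^M$ be standard Gaussian vectors, independent of each other and of the data. Put
$$b_j=r\cdot u_j+\sigma pg_j,\qquad f_i=1-m\cdot s_i-\sigma qg_i'.$$

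**Lemma 5.** *There are $\tilde w\in\mathbb R^N$ and $\tilde a\in[0,\tau]^M$, depending on $B$, $(s_i)$, $g$ and $g'$, for which the following hold in probability. The empirical laws of $(u_j,g_j,\tilde w_j)$ and $(s_i,g'_i,\tilde a_i)$ converge in $d_W$ to the laws of $(U,G,W(0))$ and $(s,G',F(0))$. Moreover,*
$$\begin{aligned}\|(1+\psi)\tilde w-b-B^T\tilde a\|^2&=o(N),\\ \max_{a\in[0,\tau]^M}(a-\tilde a)^T\big(f-B\tilde w-(\chi+\eta)\tilde a\big)&=o(N).\end{aligned} \tag{15}$$

*Proof. Step 1: the tree.* Consider a tree whose generations alternate between columns and rows. A column has a mark $(U,G)$, and the weights of the edges to its children form a Poisson process of intensity $\alpha\nu_\eta$. A row has a mark $(s,G')$ and intensity $\nu_\eta$. Write $o$ for a column root and $o'$ for a row root, and define $b,f$ from the marks as above.

Place independent copies of $W$ or $F$ at depth $n$ and compute upwards by (5) and (6). The resulting laws are consistent in $n$. Kolmogorov's theorem thus attaches a function to every vertex so that the recursions hold everywhere.

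Give a column root the value $w_o=W_o(0)$ and its children the values $a_i=F_i(\xi_{io}w_o)$. For a row root, put $a_{o'}=F_{o'}(0)$ and $w_j=W_j(\xi_{o'j}a_{o'})$. Then
$$(1+\psi)w_o=b_o+\sum_{i\sim o}\xi_{io}a_i,\qquad a_{o'}=\left[\frac{f_{o'}-\sum_{j\sim o'}\xi_{o'j}w_j}{\chi+\eta}\right]_0^\tau. \tag{16}$$

*Step 2: the values are determined by the marked tree.* Take two copies of the attached functions, conditionally independent given the marked tree. The subtrees of the children, with both sets of functions, are again independent copies of this construction.

Apply the Mecke formula for Poisson processes to an edge at the root. Cutting this edge, of weight $\xi$, leaves two independent trees with root functions $W$ and $F$ in each copy. Whichever end was the root, the values at the two ends form the unique solution of $w=W(\xi a)$, $a=F(\xi w)$. Hence
$$E\sum_{i\sim o}\varphi(i,o)=\alpha E\sum_{j\sim o'}\varphi(o',j) \tag{17}$$
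for every nonnegative or integrable function $\varphi$ of the marked tree seen from an edge and of the values at the ends of that edge.

Let $\Delta$ denote the difference between the two copies. By (16), and since a projection is nondecreasing and $1$-Lipschitz,
$$(1+\psi)(\Delta w_o)^2=\sum_{i\sim o}\xi_{io}\Delta a_i\Delta w_o,\qquad (\chi+\eta)(\Delta a_{o'})^2\le-\sum_{j\sim o'}\xi_{o'j}\Delta a_{o'}\Delta w_j.$$
The first sum is absolutely integrable, because the weights and the $a_i$ are bounded and $w_o\in L^2$. So (17) gives
$$(1+\psi)E(\Delta w_o)^2+\alpha(\chi+\eta)E(\Delta a_{o'})^2\le0.$$
The root values are therefore measurable functions of the rooted marked tree. The values at the neighbors of the root are given by the same functions of the re-rooted tree, as one sees by applying (17) to the indicator that this fails.

*Step 3: return to finite $N$.* Approximate these two functions in $L^2$ by bounded continuous functions of a finite neighborhood, keeping the row function in $[0,\tau]$. By (17) and Cauchy–Schwarz, the neighbor sums in (16) converge in $L^1$. The first also converges in $L^2$, since it is bounded by $\tau/\eta$ times the degree. So the expected contribution of the root to each line of (15) tends to zero as the approximation improves.

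The nonzero entries of $B$ form a sparse bipartite graph with independent edges, independent of the vertex marks. Explore it to a fixed depth from two uniformly chosen vertices. With probability $1-O(1/N)$ the explorations are disjoint trees, and by Poisson approximation they converge to independent copies of the trees above. Averages of bounded continuous local functions therefore converge in probability to their expectations on the tree.

The degrees have bounded moments and the squared marks are uniformly integrable, so this convergence extends to the averages in the lemma. A diagonal choice of the approximations completes the proof. ∎

### A.4 The Gaussian component

**Lemma 6.** *For any solution of (5)–(7), $\min H_\eta/N\to h_\eta$ and $d_W(\pi(\hat w_\eta),\pi_{\tau,\eta})\to0$ in probability.*

*Proof.* Let
$$\mathcal B=\{w:\|w\|^2\le(2\alpha\tau+q^2+1)N\},\qquad \mathcal D_\gamma=\{w\in\mathcal B:d_W(\pi(w),\pi_{\tau,\eta})\ge\gamma\}.$$
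We use repeatedly that $d_W(\pi(w),\pi(w'))\le\|w-w'\|/\sqrt N$.

*Step 1: Gaussian small entries.* Replace $X$ by $\sigma\Gamma/\sqrt N$, where $\Gamma$ is an independent standard Gaussian matrix, and call the resulting objective $H_G$. Then $H_G(w)=\max_{a\in[0,\tau]^M}\{\Phi(w,a)-\sigma a^T\Gamma w/\sqrt N\}$, where
$$\Phi(w,a)=\tfrac12\|w\|^2+\sum_ia_i-\tfrac\eta2\|a\|^2-a^T(R+B)w.$$
Put $\Phi^*=\Phi-\sigma(\|w\|\,g'\cdot a+\|a\|\,g\cdot w)/\sqrt N$. Gordon's inequality (Thrampoulidis et al., 2015, Theorem 3) states that, for compact index sets and continuous deterministic $\Phi$,
$$P\Big(\min_w\max_a\{\Phi-\sigma a^T\Gamma w/\sqrt N\}<t\Big)\le2P\Big(\min_w\max_a\Phi^*\le t\Big). \tag{18}$$
We apply it conditionally on $R$ and $B$.

By Lemma 5 and (7), uniformly over $w\in\mathcal B$ and $a\in[0,\tau]^M$,
$$\begin{aligned}\Phi^*(w,\tilde a)&=\tfrac12\|w\|^2+\psi\|\tilde w\|\|w\|-(b+B^T\tilde a)\cdot w+C_1+o_P(N),\\ \Phi^*(\tilde w,a)&=(f-B\tilde w)\cdot a-\tfrac\eta2\|a\|^2-\chi\|\tilde a\|\|a\|+C_2+o_P(N).\end{aligned}$$
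Here $C_1=\sum_i\tilde a_i-\eta\|\tilde a\|^2/2$, and $C_2$ does not depend on $a$. The first line and (15) give $\Phi^*(\tilde w,\tilde a)=Nh_\eta+o_P(N)$. Using (15) again, with $\|\tilde w\|\|w\|\ge\tilde w\cdot w$ and $\|\tilde a\|\|a\|\ge\tilde a\cdot a$, we obtain
$$\Phi^*(w,\tilde a)\ge Nh_\eta+\tfrac12\|w-\tilde w\|^2-o_P(N),\qquad \Phi^*(\tilde w,a)\le Nh_\eta+o_P(N).$$

Apply (18) on $\mathcal D_\gamma$ with the first bound. For the second bound, exchange minimum and maximum on the convex sets $\mathcal B$ and $[0,\tau]^M$, and apply (18) to the negated objective with the roles of $w$ and $a$ reversed. For every $\gamma\ge0$ this gives
$$\min_{\mathcal D_\gamma}H_G\ge N\big(h_\eta+\gamma^2/2-o_P(1)\big),\qquad \min H_G\le N\big(h_\eta+o_P(1)\big). \tag{19}$$

*Step 2: replacement.* For an integer $T$, let $\mathcal L$ be the set of $w\in\mathcal B$ with all coordinates in $T^{-1}\mathbb Z\cap[-T,T]$. We claim that
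$$E\varphi\big(\min_{\mathcal A}H_\eta/N\big)-E\varphi\big(\min_{\mathcal A}H_G/N\big)\to0 \tag{20}$$
for all deterministic nonempty $\mathcal A\subset\mathcal L$ and all $\varphi$ with three bounded derivatives.

Mollify $\ell_\eta$, at an arbitrarily small uniform cost. For either objective $\tilde H$, replace the minimum by $-k^{-1}\log\sum_{w\in\mathcal A}e^{-k\tilde H(w)}$, at a cost of at most $N\log(2T^2+1)/k$. After composition with $\varphi(\cdot/N)$, the first three derivatives in any one matrix entry are at most $C/N$.

Given $R$ and $B$, the $X_{ij}$ are independent. They satisfy (14) where $B_{ij}=0$, and they vanish at the other positions, whose expected number is $O(N)$. Replace them one at a time and use Taylor's formula. The total error is at most
$$\frac CN\big\{MN\cdot o(1/N)+O(N)\cdot O(1/N)\big\}\to0.$$
Letting $k\to\infty$ and removing the mollification proves (20).

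*Step 3: conclusion.* Clip the minimizer of $H_\eta$ or $H_G$ to $[-T,T]^N$ and round it toward zero to a point of $\mathcal L$. Fix $\delta>0$. By Lemma 2, for large $T$ and $N$ this moves the minimizer by at most $\delta\sqrt N$ with probability at least $1-\delta$. By Lemma 1, both objectives are w.h.p. $C\sqrt N$-Lipschitz on $\mathcal B$.

Now (19) and (20) with $\mathcal A=\mathcal L$ give $\min H_\eta/N\to h_\eta$. If $\hat w_\eta\in\mathcal D_{2\gamma}$ and $\delta<\gamma$, then outside an event of probability $\delta+o(1)$ its rounding lies in $\mathcal D_\gamma\cap\mathcal L$ and has objective at most $(h_\eta+C\delta)N$. By (19) and (20), such a point exists with vanishing probability when $C\delta<\gamma^2/2$. Let $\delta\to0$. ∎

### A.5 Proof of Proposition 1

Lemma 4 gives existence. Lemma 6 identifies $\pi_{\tau,\eta}$ and $h_\eta$ as limits of quantities that do not involve the chosen solution, which proves (a).

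By Lemmas 3 and 6,
$$d_W(\pi_{\tau,\eta},\pi_{\tau,\eta'})^2+|h_\eta-h_{\eta'}|\le C\big(\omega(\eta)+\omega(\eta')\big).$$
Completeness gives (b), and Lemma 3 then gives the first two limits in (c). Since
$$\cos\theta=\frac{N^{-1}\sum_ju_{j1}\hat w_j}{\|\hat w\|/\sqrt N},$$
the third limit follows once we show $q(\tau)>0$.

Fix $L$. Take $w_j=tu_{j1}$ if column $j$ has no entry above $L$, and $w_j=0$ otherwise. Then $E(Zw)_i\to t\mu e^{-\alpha\bar\nu(L)}$ and $E(Zw)_i^2\le Ct^2$. The inequality
$$(1-x)_+\le1-x+x^2/4 \tag{21}$$
with small $t>0$ yields $h(\tau)<\alpha\tau$.

Suppose that $q(\tau)=0$. Lemma 1 then gives $\|Z^L\hat w\|_1=o_P(N)$ for every $L$. Counting only the rows without an entry above $L$, we get $h(\tau)\ge\alpha\tau e^{-\bar\nu(L)}$. This is a contradiction for large $L$.

For (d), the low-rank part of a new margin is $s\cdot N^{-1}\sum_ju_j\hat w_j$, which converges to $s\cdot m(\tau)$. Let $\phi_N$ be the characteristic function of $\epsilon_1/\sqrt N$. Then $N(\phi_N-1)\to-\Psi$ locally uniformly, and (10) gives $N|\phi_N(t)-1|\le C(1+t^2)$. Convergence in $d_W$ makes the $\hat w_j^2$ uniformly integrable and gives $\max_j\hat w_j^2=o_P(N)$. Hence
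$$\sum_j\log\phi_N(\pm t\hat w_j)\to-E\Psi(tW_\tau)$$
in probability, which proves (d). ∎

### A.6 Proof of Proposition 2

In this subsection the loss is the hinge loss.

**Lemma 7.** *Under Assumptions 1 and 2 there are $\kappa_0,C>0$ such that w.h.p., for all $a\in\mathbb R^M$ and all sets $J$ of at most $\kappa_0N$ columns,*
$$\|a\|\le C\big(\|a\|_1/\sqrt N+\|(Z^Ta)_{J^c}\|\big).$$

*Proof.* Let $a$ be a unit vector, and let $\tilde\epsilon_i$ be independent differences of two independent noise variables. Assumption 2 gives $P(|\tilde\epsilon_i|>\kappa)\ge\kappa$. So $\sum_ia_i^21_{\{|\tilde\epsilon_i|>\kappa\}}\ge\kappa/2$ with probability at least $\kappa/2$. Apply the Paley–Zygmund inequality to the signs of the $\tilde\epsilon_i$ and then desymmetrize. This gives $\kappa_1=\kappa_1(\kappa)>0$ such that
$$\inf_xP\Big(\Big|\sum_ia_iy_i\epsilon_{ij}-x\Big|>\kappa_1\Big)\ge\kappa_1.$$

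Given the $s_i$, the columns of $Z$ are independent. Consider the sets $\{z:|a\cdot z|>\kappa_1\|a\|/\sqrt N\}$, where $a$ has at most $\delta N$ nonzero coordinates. By Sauer's lemma, they cut out at most $e^{C\delta\log(1/\delta)N}$ subsets of any $N$ points. Symmetrization and the bounded differences inequality then give the following for a small fixed $\delta$. W.h.p., every such $a$ satisfies
$$|(Z^Ta)_j|\ge\kappa_1\|a\|/\sqrt N\quad\text{for at least }\kappa_1N/2\text{ columns }j. \tag{22}$$

Put $\kappa_0=\kappa_1/8$, and choose $L_1$ with $\alpha\bar\nu(L_1)<\kappa_0$. Write a general $a$ as $a'+a''$, where $a'$ contains the $\lfloor\delta N\rfloor$ coordinates of largest modulus. Then $\|a''\|_\infty\le\|a\|_1/(\delta N)$.

At least $\kappa_1N/4$ of the columns in (22) for $a'$ lie outside $J$ and have no entry above $L_1$. On these columns $Z^Ta'=Z^Ta-(Z^{L_1})^Ta''$. Therefore
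$$\|a'\|\le C\big(\|(Z^Ta)_{J^c}\|+\|Z^{L_1}\|_*\|a''\|_\infty\big).$$
Finish with Lemma 1 and $\|a''\|\le\sqrt M\|a''\|_\infty$. ∎

The value of (3) equals $\sup_\tau\min H$, and is infinite when (3) is infeasible. This proves part (b). For sufficiently small $\alpha$, (22) applies to every $a$. Then $\|Z^Ta\|\ge\|a\|/C$, so $D_Z(a)\le C'M$ for all $a\ge0$, and $h_\infty<\infty$.

Now assume $h_\infty<\infty$, and fix $\gamma\in(0,1)$ and $L>L_0$. Let $I,J$ be as in A.2, and let $Z^\circ$ be the block $I^c\times J^c$. Let $J_L\subset J$ be the set of columns with an entry above $L$, and let $Z'$ be $Z$ with these columns deleted.

*Step 1: bounded dual vectors.* Let $A$ be one of $Z^\circ,Z',Z$, and suppose $\min H_A>xN$ with $0<x\le h_\infty+3$. A dual maximizer satisfies $\|A^T\hat a\|^2\le\|\hat a\|_1$, since shrinking it cannot increase $D_A$. Shrink it to a vector $a$ with $D_A(a)=xN$. Then $\|A^Ta\|^2\le\|a\|_1\le2xN$, and Lemma 7 gives
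$$D_A(a)=xN,\qquad\|a\|\le C_0\sqrt N. \tag{23}$$
By (12), this holds for all $\tau$ simultaneously, outside an event of probability $C\bar\nu(L)+o(1)$. The constants do not depend on $\tau$ or $L$.

*Step 2: deleting $J_L$ costs little, uniformly in $\tau$.* Suppose $\min H_{Z^\circ}>(h_\infty+\gamma)N$. The vector $a$ in (23) is $\mathcal G$-measurable, and
$$\min H_Z\ge(h_\infty+\gamma)N-\tfrac12\sum_{j\in J}(Z^Ta)_j^2.$$
But $\min H_Z/N\to h(\tau)\le h_\infty$. By (12), (13) and Markov's inequality, this case has probability at most $C\bar\nu(L)/\gamma+o(1)$.

Suppose instead that $\min H_{Z^\circ}\le(h_\infty+\gamma)N$ and $\min H_{Z'}>(h_\infty+2\gamma)N$. Let $w^\circ$ minimize $H_{Z^\circ}$, and take $a$ from (23) for $Z'$. Then
$$(h_\infty+2\gamma)N\le\tfrac12\|w^\circ\|^2+a\cdot(\mathbf 1-Zw^\circ)\le(h_\infty+\gamma)N+C_0\sqrt N\,\|(\mathbf 1-Zw^\circ)_I\|.$$
Apply (12) and (13) again, using $\|w^\circ\|^2\le2(h_\infty+1)N$. We conclude that the event $\mathcal E_\tau=\{\min H_{Z'}\le(h_\infty+2\gamma)N\}$ satisfies
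$$\limsup_NP(\mathcal E_\tau^c)\le C\bar\nu(L)/\gamma^2\quad\text{for every }\tau. \tag{24}$$
These events decrease as $\tau$ increases.

*Step 3: making the violations small in $\ell^2$.* Let $w^\tau$ minimize $H_{Z'}$, and put $\varrho^\tau=(\mathbf 1-Z'w^\tau)_+1_{\mathcal E_\tau}$. Then $\|\varrho^\tau\|_1\le(h_\infty+2)N/\tau$.

Let $w^{(i)}$ be the minimizer with row $i$ removed. Comparing the two objectives at their minimizers gives
$$\varrho_i^\tau\le\big(1+|(Z'w^{(i)})_i|\big)\,1_{\{\|w^{(i)}\|^2\le2(h_\infty+2)N\}}.$$
Given $J_L$, the noise in $Z'$ is light and row $i$ is independent of $w^{(i)}$. Hence $E(\varrho_i^\tau)^2\le C_L$, with $C_L$ independent of $\tau$.

For fixed $\tau$, split $w^{(i)}$ into its clipping at level $T$ and a remainder. The first part contributes a term with bounded fourth moment. By Lemma 2, the second contributes a term whose second moment is small for large $T$. So the $(\varrho_i^\tau)^2$ are asymptotically uniformly integrable. From
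$$\varrho^\tau\cdot\varrho^{\tau'}\le T\|\varrho^{\tau'}\|_1+\|\varrho^\tau1_{\{\varrho^\tau>T\}}\|\,\|\varrho^{\tau'}\|$$
we obtain $\lim_{\tau'\to\infty}\limsup_NE[\varrho^\tau\cdot\varrho^{\tau'}]/N=0$.

We can therefore choose $\tau_1<\dots<\tau_n$ so that $\bar\varrho=n^{-1}\sum_k\varrho^{\tau_k}$ satisfies
$$\limsup_NE\|\bar\varrho\|^2/N\le(C_L+1)/n.$$
Let $\bar w=n^{-1}\sum_kw^{\tau_k}$, extended by zeros. On $\mathcal E_{\tau_n}$, convexity gives $\frac12\|\bar w\|^2\le(h_\infty+2\gamma)N$ and $(\mathbf 1-Z\bar w)_+\le\bar\varrho$.

*Step 4: conclusion.* If the value of (3) exceeds $(h_\infty+3\gamma)N$, then so does $\min H_Z$ for some $\tau$. Outside the exceptional events above, (23) gives
$$(h_\infty+3\gamma)N=D_Z(a)\le\tfrac12\|\bar w\|^2+a\cdot\bar\varrho\le(h_\infty+2\gamma)N+C_0\sqrt N\|\bar\varrho\|.$$
Use Markov's inequality and (24), and let $N$, $n$ and $L$ tend to infinity in this order. It follows that (3) is w.h.p. feasible, with value at most $(h_\infty+3\gamma)N$. Its value is also at least $\min H$ for every $\tau$, so $\|w^{\rm h}\|^2/(2N)\to h_\infty>0$.

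Finally, (11) gives
$$\frac{\|w^{\rm h}-\hat w\|^2}{2N}\le h_\infty-h(\tau)+o_P(1).$$
Thus $\pi_\tau$ is Cauchy as $\tau\to\infty$, and the remaining claims follow from Proposition 1. ∎

### A.7 Proof of Proposition 3

Let $S_\alpha$ be independent of $U$, with characteristic function $e^{-\alpha\Psi}$. Its variance is $\alpha V$.

*Step 1: the coefficients.* We show that, as $\tau\to0$,
$$(U,W_\tau/\tau)\Rightarrow(U,\alpha\mu U_1+S_\alpha). \tag{25}$$
Write $\hat w/\tau=Z^T\mathbf 1-Z^T\zeta$, with $\zeta=\mathbf 1-\hat a/\tau\in[0,1]^M$. The column sums of $(\xi_{ij})$ are independent and converge in law to $S_\alpha$. So the empirical law of $(u_j,(Z^T\mathbf 1)_j)$ converges to the right side of (25).

If $\zeta_i>0$, then $(Z\hat w)_i\ge1$. By Lemma 1 and $\|\hat w\|^2\le2\tau M$, the number of such rows is at most $(\alpha\bar\nu(L)+C_L\sqrt\tau+o_P(1))N$. Hence, for any $\delta>0$ and all small $\tau$, $\zeta$ has w.h.p. at most $\delta N$ nonzero coordinates.

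Fix $L$ and put $X^L=Z^L-R$. Round $\zeta$ down to a vector $\zeta'$ with coordinates in $\delta\mathbb Z$. W.h.p.,
$$\|(X^L)^T(\zeta-\zeta')\|\le C_L\delta\sqrt N,\qquad \|R^T\zeta\|\le C\sqrt{\delta N}.$$
There are at most $e^{C\delta\log(1/\delta)N}$ possible vectors $\zeta'$. For each of them, the variables $\min\{1,|((X^L)^T\zeta')_j|\}$ are independent, with means at most $C_L\sqrt\delta$. Hoeffding's inequality and a union bound give
$$\frac1N\sum_j\min\{1,|(Z^T\zeta)_j|\}\le\alpha\bar\nu(L)+C_L\sqrt{\delta\log(1/\delta)}+o_P(1).$$
Taking $L$ large and then $\delta$ small proves (25).

*Step 2: the overlap.* By Lemma 6, every solution of (5)–(7) has $|m|\le q\le\sqrt{2\alpha\tau}$. By (6), $F(0)=\tau$ whenever
$$|m\cdot s|+\sigma q|G'|+\Big|\sum_k\xi'_kW_k(0)\Big|+\tau\sum_k\xi_k'^2+(\chi+\eta)\tau\le1.$$
With probability at least $1-\bar\nu(L)$, no $|\xi'_k|$ exceeds $L$. The points with $|\xi'_k|\le L$ contribute a centered term of variance at most $q^2\int_{|x|\le L}x^2\nu(dx)$ to the first sum. So the left side tends to zero in probability as $\tau\to0$, uniformly in $\eta$. Consequently $r/\tau\to\alpha\mu e_1$, uniformly in $\eta$.

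Let $W^0$ be $W(0)$ computed from (5) with $r$ replaced by zero. It is independent of $U$. It is also symmetric, as one sees by changing the signs of $G$ and all $\xi_k$. The difference $W(0)-W^0$ lies between $0$ and $r\cdot U$. Hence $|m|\le|r|$ and
$$r\cdot m\ge\tau E\big[(r\cdot U)\,[W(0)/\tau]_{-T}^T\big].$$
Divide by $\tau^2$, and let $\eta\to0$ and then $\tau\to0$. By (25), the right side tends to
$$\alpha\mu E\Big[U_1\big([\alpha\mu U_1+S_\alpha]_{-T}^T-[S_\alpha]_{-T}^T\big)\Big].$$
By dominated convergence this tends to $\alpha^2\mu^2$ as $T\to\infty$. Together with $|m|\le|r|$, this proves $m(\tau)/\tau\to\alpha\mu e_1$.

*Step 3: the norm.* If $V=\infty$, then (25) and Fatou's lemma give $q(\tau)/\tau\to\infty$.

If $V<\infty$, monotonicity in (5) gives
$$|W(0)|\le\Big|r\cdot U+\sigma pG+\sum_k\xi_kF_k(0)\Big|.$$
After division by $\tau$, the part of the sum with $|\xi_k|\le L$ has bounded fourth moment. The rest has variance at most $\alpha\int_{|x|>L}x^2\nu(dx)$. So $(W(0)/\tau)^2$ is uniformly integrable over $\tau$ and $\eta$, and (25) gives $q(\tau)^2/\tau^2\to\alpha^2\mu^2+\alpha V$. This proves (a).

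*Step 4: the optimal value for stable tails.* Put
$$\vartheta(x)=\min\{1,1/(\tau x^2)\},\qquad Q(x)=\tau(1-\vartheta(x))+\tfrac12\tau^2x^2\vartheta(x)^2.$$
The function $w\mapsto w^2/2+\tau(1-xw)_+$ has minimum $\tau-Q(x)$, attained at $w=\tau x\vartheta(x)$. Direct integration gives $\int Q\,d\nu=4c\tau^{1+\beta/2}/(4-\beta^2)$. We claim that
$$\Lambda(\tau):=\alpha\tau-h(\tau)\sim\alpha\int Q\,d\nu. \tag{26}$$

For the upper bound, use the dual vector $a_i=\tau\min_j\vartheta(\xi_{ij})$. It satisfies $E(\tau-a_i)\le\tau\int(1-\vartheta)\,d\nu+o(1)$. For fixed $j$, the variables $a_i\xi_{ij}$ are independent, with second moments at most $\tau^2E[\xi_{ij}^2\vartheta(\xi_{ij})^2]$. Their means are $o(1/N)$ by (10) and the symmetry of $\nu$. Indeed, given the rest of the row, each is an odd function of $\xi_{ij}$ that is linear on $|x|\le\tau^{-1/2}$, and these functions are uniformly bounded and Lipschitz.

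Also $E\|R^Ta\|^2=O(\tau^2N)$. Since $\tau^2=o(\tau^{1+\beta/2})$, evaluating $ED_Z(a)$ gives $\Lambda(\tau)\le(1+o(1))\alpha\int Q\,d\nu$.

For the lower bound, fix $\delta>0$. Call an entry *large* if it is above $\delta\tau^{-1/2}$. Call it *isolated* if it is the only large entry in its row and in its column. A large entry is isolated with probability $1-O(\tau^{\beta/2})$. Put $w_j=\tau\xi_{ij}\vartheta(\xi_{ij})$ for each isolated entry, and $w_j=0$ in all other columns. Then $|w_j|\le\sqrt\tau$, and w.h.p. $\|w\|^2/N=O(\tau^{1+\beta/2})$.

The term $Rw$ changes $H(w)/N$ by $O(\tau^{3/2+\beta/4})$. Given the large entries, the remaining entries contribute to each margin a term with mean $o(1)$ as $N\to\infty$. Its variance is $O(\tau^{-1+\beta/2})\|w\|^2/N=O(\tau^\beta)$.

Use (21) on the rows without an isolated entry. On the other rows, whose proportion is $O(\tau^{\beta/2})$, use the Lipschitz bound. The total cost of these contributions is $O(\tau^{1+\beta})$. Therefore
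$$\Lambda(\tau)\ge\alpha\int_{|x|>\delta\tau^{-1/2}}Q\,d\nu-o(\tau^{1+\beta/2}).$$
The omitted part of the integral is $O(\delta^{2-\beta})\tau^{1+\beta/2}$, so letting $\delta\to0$ proves (26).

*Step 5: the rate and the test error.* Evaluate the objective with parameter $k\tau$ at the minimizer for $\tau$. This gives
$$\tfrac12(k-1)q(\tau)^2\le\Lambda(k\tau)-k\Lambda(\tau)\qquad(k>0).$$
Insert (26), and let $k\to1$ from both sides. We obtain
$$q(\tau)^2\sim\frac{4\alpha\beta c}{4-\beta^2}\,\tau^{1+\beta/2}.$$
Together with $m_1(\tau)\sim\alpha\mu\tau$, this is (9).

The limiting margin in Proposition 1(d) is $\mu m_1(\tau)$ plus a symmetric variable with a positive density. So the test error is below $1/2$ for small $\tau$. That variable has an independent stable component whose scale is proportional to $(E|W_\tau|^\beta)^{1/\beta}$. Since $E|S_\alpha|^\beta=\infty$, (25) and Fatou's lemma show that this scale divided by $\tau$ tends to infinity. As $m_1(\tau)=O(\tau)$, the test error tends to $1/2$. ∎
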